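\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\rem}{rem}
\DeclareMathOperator{\ARE}{ARE}
\newcommand{\J}{\mathcal{J}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\CC}{\mathrm{CC}}
\newcommand{\ig}{\mathrm{ig}}
\newcommand{\full}{\mathrm{full}}
\newcommand{\lost}{\mathrm{lost}}
\newcommand{\Jmiss}{\J_{\mathrm{miss}}^{\mathrm{adj}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

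\title{A Short Proof of the Decision-Boundary Expansion for
Semi-Supervised Classification in Weibull Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the theorem of Wu, Wang, and McLachlan that expresses the
first-order excess error rate of a plug-in classifier as a sum over the
Bayes decision boundaries. We give a short proof under weaker hypotheses.
Each fitted boundary is measured on the scale of the true log-posterior
odds, so that it never has to be located to first order. The expectation is
then taken in one deterministic inequality that holds on the whole parameter
space. This step uses no asymptotic normality, truncation, or uniform
integrability. Finally, the estimator that ignores the label-missingness
mechanism is a maximum-likelihood estimator in a correctly specified
auxiliary model, and so it needs no information equality of its own. The
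information decomposition and the relative efficiency formulas for Weibull
mixtures are recovered as well.
\end{abstract}

\section{Introduction}\label{sec:introduction}

We consider the error rate of a two-class rule whose parameters are estimated
from a partially classified sample. In regular problems its expectation
exceeds the Bayes error by a term of order $n^{-1}$, and the coefficient of
this term is a classical basis for comparing discriminant procedures
\citep{efron1975,oneill1980}. \citet{ahfock2020} used it to show that a sample
with informatively missing labels can yield a better rule than a completely
classified one. For Weibull mixtures, where there may be two decision
boundaries, \citet[Theorem~2]{wu2026} wrote the coefficient as a sum with one
term for each boundary. Their efficiency formulas all follow from that
theorem, and its proof is the subject of this paper.

Several related expansions are available. \citet{zhou2026} treat the single
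threshold of an exponential mixture by differentiating the error rate and the
threshold, assuming asymptotic normality and uniform integrability.
\citet{sm2026a} treat several classes and multivariate features, using a
difference of weighted densities as a coordinate across each boundary. The
extension to general losses by \citet{sm2026b} assumes that the scaled
remainder is uniformly integrable. In nonparametric problems, the role of the
crossing points of the densities is studied by \citet{hallkang2005}, and the
link between excess risk and squared estimation error near a boundary by
\citet{qiao2020}.

The proof of \citet{wu2026} linearises the difference of the weighted
densities, expands each root by the implicit function theorem, and combines
the two expansions. It then takes expectations by localising the estimator and
controlling three error terms through uniform integrability and Markov's
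inequality. A separate lemma handles the estimator that ignores the
missingness mechanism, by computing both factors of its sandwich covariance.

We make three simplifications. First, the cost of a misplaced boundary is
asymptotically a constant times the square of the true log-posterior odds at
that point. The fitted log-posterior odds vanish there, so this is just a
squared estimation error, and no expansion of the root is needed. The choice
of scale is a one-dimensional relative of the coordinate used by
\citet{sm2026a}. Second, because an error rate lies in $[0,1]$, the local
expansion extends to a global inequality whose expectation can be taken
directly. This device is borrowed from the standard proofs of Lyapunov's
central limit theorem and of Voronovskaya's formula for Bernstein polynomials;
see \citet{gonska2008} for the latter formula and its extensions. Third,
holding the missingness probability at its true value turns the ignoring
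estimator into an ordinary maximum-likelihood estimator. This is an
application of the ignorability principle of \citet{rubin1976}. The expansion
itself is due to \citet{wu2026}. Our contribution is the proof in
Appendix~\ref{app:risk} and the weakening of the hypotheses that comes with it.

\section{The two-class model and its decision boundaries}\label{sec:model}

\subsection{Model and Bayes' rule}

The feature $Y$ takes values in $(0,\infty)$, and the class $Z\in\{1,2\}$ has
prior probabilities $\pi_1,\pi_2>0$. The class densities $f_1,f_2$ are
positive, and $p_Y=\pi_1f_1+\pi_2f_2$. These quantities depend on a parameter
$t$ in an open subset of Euclidean space. Its true value is $\theta$, and a
suppressed parameter always equals $\theta$. Write $\tau_i=\pi_if_i/p_Y$ for
the posterior probabilities, and put
\[
 \delta(y;t)=\log\frac{\tau_1(y;t)}{\tau_2(y;t)},\qquad
 \delta_y=\frac{\partial\delta}{\partial y},\qquad
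 g=\frac{\partial\delta}{\partial t}.
\]
The rule with parameter $t$ selects class 1 where $\delta(y;t)>0$ and class 2
where $\delta(y;t)<0$. Under the true distribution its error rate is
\[
 R(t)=\pi_1\Pr\{\delta(Y;t)<0\mid Z=1\}
      +\pi_2\Pr\{\delta(Y;t)>0\mid Z=2\}\in[0,1].
\]
Bayes' rule corresponds to $t=\theta$, and its error rate is
$\err(\theta)=R(\theta)$.

\subsection{Common and unequal Weibull shapes}

In the Weibull mixture,
\[
 f_i(y)=\frac{k_i}{y}\,r_i(y)e^{-r_i(y)},\qquad
 r_i(y)=(y/\lambda_i)^{k_i}.
\]
The parameter consists of $\log(\pi_1/\pi_2)$ and the logarithms of the scales
$\lambda_i$ and shapes $k_i$. The common-shape model imposes $k_1=k_2$. The
following root count is contained in Section~2 of \citet{wu2026}. We use it
only to check that Weibull mixtures satisfy the hypothesis of the main theorem.

\begin{proposition}[Number of Weibull decision boundaries]\label{prop:roots}
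If $k_1=k_2$ and $\lambda_1\ne\lambda_2$, then $\delta$ has at most one zero,
and any zero is simple. If $k_1\ne k_2$, then $\delta$ has at most two zeros,
and when there are two, both are simple.
\end{proposition}

Appendix~\ref{app:roots} contains the proof.

\section{Fisher information with missing labels}\label{sec:information}

\subsection{Likelihoods and regular estimators}\label{sec:likelihood}

The sample consists of $n$ independent copies of $(Y,M,(1-M)Z)$, where $M$
indicates a missing label. We assume that $M\perp Z\mid Y$ and that
\[
 \Pr(M=1\mid Y=y)=q(y;\theta,\xi),\qquad
 \logit q(y;t,\xi)=\xi_0+\xi_1\delta(y;t)^2 .
\]
The full likelihood of one observation is
\begin{equation}\label{eq:likelihood}
 p_Y(Y;t)\,\tau_Z(Y;t)^{1-M}\,q(Y;t,\xi)^M\{1-q(Y;t,\xi)\}^{1-M}.
\end{equation}
The estimator $\widehat\theta_{\full}$ uses all four factors, with $\xi$
estimated jointly. The ignoring estimator $\widehat\theta_{\ig}$ uses the first
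two. The estimator $\widehat\theta_{\CC}$ uses the completely classified
likelihood $p_Y\tau_Z$, whose per-observation information is $\J_{\CC}$.

For any of these criteria, let $\psi$ be the score of one observation. At the
true parameter, let $\Sigma=\E(\psi\psi^\top)$ and let $D$ be minus the expected
derivative of $\psi$. We call the estimator \emph{regular} if these matrices
exist, $D$ is nonsingular, and $\sqrt n$ times the estimation error converges in
distribution to $N(0,D^{-1}\Sigma D^{-1})$. This is the property that the
standard regularity conditions assumed by \citet{wu2026} provide. For example,
it holds for every consistent solution of the score equations if $\E\psi=0$,
$\Sigma$ is finite, $D$ exists and is nonsingular, and $\psi$ has continuous
second derivatives dominated near the true parameter by an integrable function
\citep[Theorem~5.41]{vdv1998}.

Whenever likelihood estimators are discussed, we also make the usual
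assumptions that the likelihoods are twice differentiable, that their scores
are square integrable, and that the model densities, including $p_Y$, can be
differentiated twice under the integral sign. In a correctly specified model,
differentiating the total mass twice gives $D=\Sigma=\J$, the Fisher
information. A regular maximum-likelihood estimator therefore has limiting
covariance $\J^{-1}$.

\subsection{Information under the ignoring and full likelihoods}

Let $q_0(y)=q(y;\theta,\xi)$ be the true missingness probability. With all
functions evaluated at $Y$, define
\[
 \J_{\lost}=\E(q_0\tau_1\tau_2\,gg^\top),\qquad
 \J_{\ig}=\J_{\CC}-\J_{\lost}.
\]

\begin{lemma}[A correctly specified model for the ignoring estimator]
\label{lem:ig}
The estimator $\widehat\theta_{\ig}$ is the maximum-likelihood estimator in a
correctly specified model with Fisher information $\J_{\ig}$. If it is regular,
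its limiting covariance is therefore $\J_{\ig}^{-1}$.
\end{lemma}

The gradient of $\logit q$ in $(t,\xi)$ at the true parameter is
$v=(2\xi_1\delta g^\top,1,\delta^2)^\top$. Partition
$B=\E\{q_0(1-q_0)vv^\top\}$ according to $(\theta,\xi)$. When $B_{\xi\xi}$ is
nonsingular, put
\[
 \Jmiss=B_{\theta\theta}-B_{\theta\xi}B_{\xi\xi}^{-1}B_{\xi\theta}.
\]

\begin{proposition}[Information decomposition]\label{prop:full}
If $B_{\xi\xi}$ is nonsingular, the information about $\theta$ in
\eqref{eq:likelihood}, adjusted for $\xi$, is
\[
 \J_{\full}=\J_{\CC}-\J_{\lost}+\Jmiss .
\]
If $\widehat\theta_{\full}$ and $\widehat\theta_{\CC}$ are regular, their
limiting covariances are $\J_{\full}^{-1}$ and $\J_{\CC}^{-1}$. The first is
strictly smaller when $\Jmiss-\J_{\lost}$ is positive definite.
\end{proposition}

Both results are proved in Appendix~\ref{app:information}.
Proposition~\ref{prop:full} is Theorem~1 of \citet{wu2026}, and the
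decomposition originates with \citet{ahfock2020}. It is not needed for the main
theorem. We include it for completeness, with the score-orthogonality argument
given by \citet[Section~3.1]{zhou2026}.

\section{Expected error rate and relative efficiency of the plug-in rule}
\label{sec:risk}

\subsection{Expansion at the decision boundaries}

\begin{assumption}[Simple boundaries and no additional roots]
\label{ass:boundaries}
The function $\delta(\cdot\,;\theta)$ has exactly $K\ge1$ zeros
$y_1<\dots<y_K$. At each of them $\delta_y\ne0$ and $p_Y$ is continuous. For
$t$ in a neighbourhood of $\theta$, the function $\delta(y;t)$ is continuously
differentiable in $(y,t)$ and has at most $K$ zeros in $y$.
\end{assumption}

These conditions follow from those of \citet[Theorem~2]{wu2026}, who require
in addition two continuous derivatives and differentiable root functions. By
Proposition~\ref{prop:roots}, they hold in the common-shape model when there is
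exactly one boundary, and in the unequal-shape model when there are exactly
two. Write
\[
 \omega_j=\frac{p_Y(y_j)}{|\delta_y(y_j)|},\qquad
 g_j=g(y_j),\qquad
 H_R=\frac12\sum_{j=1}^K\omega_j\,g_jg_j^\top .
\]

\begin{theorem}[Decision-boundary expansion of the error rate]\label{thm:main}
Suppose that Assumption~\ref{ass:boundaries} holds.
\begin{enumerate}[label=(\alph*)]
\item As $\Delta\to0$,
\begin{equation}\label{eq:local}
 R(\theta+\Delta)-\err(\theta)
 =\tfrac12\Delta^\top H_R\Delta+o(\|\Delta\|^2).
\end{equation}
For a Weibull mixture, $R$ is infinitely differentiable near $\theta$, and at
$\theta$ it has gradient zero and Hessian $H_R$.

\item Let $\Delta_n=\widehat\theta-\theta$ be the error of an estimator such
that, for some $\epsilon>0$,
\begin{equation}\label{eq:moments}
 n\E(\Delta_n\Delta_n^\top)\to V,\qquad
 \E\|\sqrt n\,\Delta_n\|^{2+\epsilon}=O(1).
\end{equation}
Then
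\begin{equation}\label{eq:expected}
 \E\{R(\widehat\theta)\}-\err(\theta)
 =\frac1{4n}\sum_{j=1}^K\omega_j\,g_j^\top Vg_j+o(n^{-1}).
\end{equation}

\item Suppose also that $\sqrt n\,\Delta_n\xrightarrow{d}N(0,V)$. Then
\eqref{eq:expected} holds with $V=\J^{-1}$ for a regular maximum-likelihood
estimator in a correctly specified model with information $\J$. It holds with
$V=\J_{\ig}^{-1}$ for a regular ignoring estimator.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:risk} contains the proof. The theorem includes every
assertion of \citet[Theorem~2]{wu2026}. Asymptotic normality, which is a
hypothesis of \eqref{eq:expected} there, serves here only to identify $V$ in
part (c).

\subsection{Relative efficiency for one and two boundaries}

For $s\in\{\ig,\full\}$, let $\ARE_{s:\CC}$ be the limit of the expected excess
error of $\widehat\theta_{\CC}$ divided by that of $\widehat\theta_s$.

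\begin{corollary}[Weibull asymptotic relative efficiency]\label{cor:are}
In a Weibull mixture, suppose that $\widehat\theta_{\CC}$ and
$\widehat\theta_s$ are regular and satisfy all the hypotheses of
Theorem~\ref{thm:main}. Then
\[
 \ARE_{s:\CC}
 =\frac{\sum_{j=1}^K\omega_j\,g_j^\top\J_{\CC}^{-1}g_j}
       {\sum_{j=1}^K\omega_j\,g_j^\top\J_s^{-1}g_j}.
\]
\end{corollary}

\begin{proof}
Divide the two instances of \eqref{eq:expected}, using the covariances in
Section~\ref{sec:information}. The denominator is positive because $\J_s$ is
positive definite and the coordinate of $g_j$ corresponding to
$\log(\pi_1/\pi_2)$ equals one.
\end{proof}

For $s=\full$, the cases $K=1$ and $K=2$ are Corollaries~1 and~2 of
\citet{wu2026}. The weight cancels in the first case.

\section{Discussion}\label{sec:discussion}

We have derived the expansions \eqref{eq:local} and \eqref{eq:expected} from
the intermediate value theorem, the mean value theorem, and one pointwise
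inequality. From the proof of \citet{wu2026} we retain the identity
$\pi_1f_1-\pi_2f_2=p_Y\tanh(\delta/2)$ and the plan of expanding before taking
expectations. The first-order expansion of the roots is no longer needed. The
stochastic expansion, the localising event, its probability bound, and both
uses of uniform integrability are replaced by \eqref{eq:global}. The
information equality for the ignoring estimator becomes an instance of the
ordinary one. The implicit function theorem is used only to note that, for
Weibull mixtures, the coefficients in \eqref{eq:local} are derivatives in the
ordinary sense.

As in the original theorem, the moment conditions \eqref{eq:moments} are
hypotheses on the estimator and have to be checked for a given fitting
procedure. Double roots, and additional roots that enter from $0$ or $\infty$,
are outside the scope of both statements.

\appendix

\section{Proof of the root count}\label{app:roots}

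\begin{proof}[Proof of Proposition~\ref{prop:roots}]
Differentiation gives $y\delta_y=k_1-k_2-k_1r_1+k_2r_2$. If $k_1=k_2$ and
$\lambda_1\ne\lambda_2$, this never vanishes. If $k_1\ne k_2$, we may take
$k_1>k_2$ by symmetry. Then
\[
 \frac{y\delta_y}{r_1}=\frac{k_1-k_2}{r_1}+k_2\frac{r_2}{r_1}-k_1
\]
is strictly decreasing, so $\delta_y$ has at most one zero. By Rolle's theorem,
$\delta$ has at most two zeros. If it has two, the only zero of $\delta_y$ lies
strictly between them.
\end{proof}

\section{Proofs of the information formulas}\label{app:information}

\begin{proof}[Proof of Lemma~\ref{lem:ig}]
In \eqref{eq:likelihood}, replace $q(\cdot\,;t,\xi)$ by the fixed function
$q_0$. The result sums to $p_Y(y;t)$ over the three values of $(M,(1-M)Z)$. It
is therefore a density for every $t$, and its total mass can be differentiated
under the integral sign because that of $p_Y$ can. At $t=\theta$ it is the true
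density. Its last two factors are free of $t$, so its maximum-likelihood
estimator is $\widehat\theta_{\ig}$.

The score of this model at $\theta$ is $S+(1-M)T$, where $S$ is the score of
$p_Y$ and $T=(\mathbf 1\{Z=1\}-\tau_1)g$. Given $(Y,M)$, the vector $T$ has
mean zero and covariance $\tau_1\tau_2gg^\top$. The information is thus
\[
 \E(SS^\top)+\E\{(1-q_0)\tau_1\tau_2\,gg^\top\}.
\]
The same calculation with $q_0\equiv0$ gives $\J_{\CC}$, so this matrix equals
$\J_{\CC}-\J_{\lost}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:full}]
Letting $q$ vary with $(t,\xi)$ adds $(M-q_0)v$ to the score. This term has
mean zero given $Y$, so it is uncorrelated with $S$. It is a function of
$(Y,M)$, so it is uncorrelated with $(1-M)T$. The joint information is
therefore $B$ with $\J_{\ig}$ added to its $\theta\theta$ block. The Schur
complement of $B_{\xi\xi}$ in this matrix is $\J_{\ig}+\Jmiss$, and its inverse
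is the $\theta\theta$ block of the inverse information. The last assertion
holds because inversion reverses the order of positive-definite matrices.
\end{proof}

\section{Proof of the decision-boundary expansion}\label{app:risk}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Put $t=\theta+\Delta$ and $h=\pi_1f_1-\pi_2f_2=p_Y\tanh(\delta/2)$, and let
$s_j$ be the sign of $\delta_y(y_j)$. For any small $a>0$, the function $\delta$
has sign $\pm s_j$ at $y_j\pm a$, and so does $\delta(\cdot\,;t)$ once $\Delta$
is small. Hence $\delta(\cdot\,;t)$ has a zero $b_j$ within $a$ of each $y_j$,
and by Assumption~\ref{ass:boundaries} it has no others. Thus $b_j\to y_j$ as
$\Delta\to0$, and the set $\{\delta(\cdot\,;t)<0\}$ is obtained from
$\{\delta<0\}$ by moving each endpoint $y_j$ to $b_j$. This is a right endpoint
if $s_j=1$ and a left endpoint if $s_j=-1$. Since
$R(t)=\pi_2+\int_{\{\delta(\cdot\,;t)<0\}}h$,
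\begin{equation}\label{eq:exact}
 R(t)-\err(\theta)=\sum_{j=1}^K\int_{y_j}^{b_j}s_jh(y)\dd y .
\end{equation}

As $y\to y_j$,
\[
 \frac{s_jh}{(\delta^2)'}
 =\frac{p_Y}{2|\delta_y|}\,\frac{\tanh(\delta/2)}{\delta}
 \longrightarrow\frac{\omega_j}{4},
\]
and $(\delta^2)'=2\delta\delta_y$ has constant sign between $y_j$ and $b_j$. The
$j$th integral in \eqref{eq:exact} is therefore
$\{\omega_j/4+o(1)\}\,\delta(b_j)^2$. Because $\delta(b_j;t)=0$, the mean value
theorem in the parameter and the continuity of $g$ give
\[
 \delta(b_j)=\delta(b_j;\theta)-\delta(b_j;t)=-g_j^\top\Delta+o(\|\Delta\|).
\]
So \eqref{eq:exact} equals
$\frac14\sum_j\omega_j(g_j^\top\Delta)^2+o(\|\Delta\|^2)$, which is
\eqref{eq:local}.

For a Weibull mixture, $h$ and $\delta$ are infinitely differentiable. So are
the simple zeros $b_j$ as functions of $t$, by the implicit function theorem,
and hence so is $R$ near $\theta$, by \eqref{eq:exact}. Its gradient and Hessian
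are then read off from \eqref{eq:local}.

\medskip
(b) Let $\rem(\Delta)$ be the remainder in \eqref{eq:local}, and fix $\eta>0$.
Choose $d>0$ such that $|\rem(\Delta)|\le\eta\|\Delta\|^2$ for
$\|\Delta\|\le d$. For $\|\Delta\|>d$, the bound $0\le R\le1$ gives
$|\rem(\Delta)|\le1+\|H_R\|\,\|\Delta\|^2\le C\|\Delta\|^{2+\epsilon}$, where
$C=d^{-2-\epsilon}+\|H_R\|d^{-\epsilon}$. Thus, on the whole parameter space,
\begin{equation}\label{eq:global}
 |\rem(\Delta)|\le\eta\|\Delta\|^2+C\|\Delta\|^{2+\epsilon}.
\end{equation}
Taking expectations at $\Delta=\Delta_n$ and using \eqref{eq:moments},
\[
 n\E|\rem(\Delta_n)|
 \le\eta\,n\E\|\Delta_n\|^2
   +Cn^{-\epsilon/2}\E\|\sqrt n\,\Delta_n\|^{2+\epsilon}
 \longrightarrow\eta\tr V .
\]
As $\eta$ is arbitrary, $\E\{\rem(\Delta_n)\}=o(n^{-1})$. Together with
$n\E\{(g_j^\top\Delta_n)^2\}\to g_j^\top Vg_j$, this proves
\eqref{eq:expected}.

\medskip
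(c) The matrix $V$ is now the covariance of the limiting distribution. This is
$\J^{-1}$ in the first case, by Section~\ref{sec:likelihood}, and
$\J_{\ig}^{-1}$ in the second, by Lemma~\ref{lem:ig}.
\end{proof}

\begin{remark}[Rate of the remainder]
For a Weibull mixture, smoothness gives $\rem(\Delta)=O(\|\Delta\|^3)$ near
zero. If $\epsilon\le1$, then \eqref{eq:global} holds with $\eta=0$ and a
suitable $C$. Under \eqref{eq:moments} it follows that
\[
 \E\{R(\widehat\theta)\}-\err(\theta)
 =\frac14\sum_{j=1}^K\omega_j\E\{(g_j^\top\Delta_n)^2\}
  +O(n^{-1-\epsilon/2}).
\]
\end{remark}

\end{document}
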